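# A Concavity Proof of Order-Based Score Consistency for Zero-Inflated Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Taskin, Choi and Chang (2026) for order-based learning of zero-inflated Poisson networks. The existing proof imports its model-specific step from an identifiability theorem built on Markov equivalence. We replace that step by a comparison of three probabilities. After a factorial is removed, the log-probability along a coordinate line of positive counts is affine at a sink and strictly concave at any other node. The theorem then follows under its original assumptions, with no appeal to an identifiability theorem, Markov equivalence or generating functions. As a by-product, finite entropy is the only likelihood condition needed to recover the ordering.

## 1 Introduction

We study the recovery of a directed acyclic graph (DAG) from counts whose conditional distributions are zero-inflated Poisson (ZIP). Taskin et al. (2026) score each ordering of the variables by the best penalized likelihood among the DAGs compatible with it. Their main theorem states that this score asymptotically prefers the topological orderings of the true DAG $G^*$, and that each such ordering returns $G^*$.

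Their assumptions grant a uniform law of large numbers and the conditions of Wilks' theorem. The substance of the theorem is therefore that a DAG missing an edge of $G^*$ cannot reproduce the true distribution. For this they cite Theorem 1 of Choi et al. (2020). The proof of that result equates the factorizations of two Markov equivalent ZIP networks and reaches a contradiction through the graphical characterization of Markov equivalence. The competitors of $G^*$ need not be Markov equivalent to it, so this route also requires a reduction to the equivalent case.

We treat all competitors at once. Set every variable except the $j$-th equal to one, and vary the $j$-th count $t\ge1$. Apart from $-\log t!$, node $j$ contributes an affine function of $t$ to the log-probability, and each child of $j$ contributes a strictly concave function. The children cannot cancel one another, so the values at $t=1,2,3$ decide whether $j$ is a sink. Removing sinks one at a time gives the required statement (Lemma 1).

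This lemma is the simplification. The score comparison that follows it is the usual one for information criteria (Haughton, 1988; Nishii, 1988), as in Taskin et al. (2026). Section A1 contains the entire proof.

## 2 Preliminaries

### 2.1 Identifiability of DAG models

**Identifiability for count data.** Park and Raskutti (2015) identify Poisson DAGs through overdispersion. Choi et al. (2020) introduced the ZIP network studied here. Choi and Ni (2023) prove identifiability for the larger zero-inflated generalized hypergeometric family using probability generating functions. Our node-by-node comparison of consecutive counts is in the spirit of their argument. It uses only the sign of one second difference to locate each sink.

**Sinks and curvature.** Recursive removal of sinks is a standard device; see, for example, Peters et al. (2014). The idea of detecting a sink from the curvature of the log-density appears in Rolland et al. (2022) for nonlinear Gaussian models. Song et al. (2026) carry it over to counts by taking second differences, and theirs is the closest criterion to ours. It uses the conditional variance of the curvature and requires a canonical parameter that is nonlinear in the parents. It does not cover the present model, whose log-rate is affine. We use the sign of the curvature instead. For continuous generalized linear DAGs, related identifiability and ordering results are given by Ye et al. (2022).

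### 2.2 Notation

We follow the notation of Taskin et al. (2026). Write $\mathcal G_p$ for the set of DAGs on $[p]=\{1,\dots,p\}$. Graphs are identified with their edge sets, which gives meaning to $|G|$ and $G\subseteq G'$. The parents of $j$ form the set $\mathrm{Pa}_j(G)$, and a *sink* is a node without children. The topological orderings of $G$ form the set $\mathcal L(G)$. For an ordering $\sigma$, let $P_j^\sigma$ be the set of nodes before $j$, and put $\mathcal G_p^\sigma=\{G:\sigma\in\mathcal L(G)\}$.

## 3 Consistency of order-based learning with zero-inflated Poisson models

### 3.1 Model specification

Given a DAG $G$ and real parameters $\Theta=(\alpha,\beta,\delta,\gamma)$, define for $x\in\mathbb N_0^p$

$$
a_j=\delta_j+\sum_{h\in \mathrm{Pa}_j(G)}\alpha_{jh}x_h,\qquad
b_j=\gamma_j+\sum_{h\in \mathrm{Pa}_j(G)}\beta_{jh}x_h .
$$

With $\operatorname{logit}\eta_j=a_j$ and $\log\lambda_j=b_j$, the ZIP network is the strictly positive probability mass function

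$$
p_G(x;\Theta)=\prod_{j=1}^p f_j(x_j\mid x_{\mathrm{Pa}_j(G)}),\qquad
f_j(y\mid x_{\mathrm{Pa}_j(G)})=\eta_j\mathbf 1\{y=0\}+(1-\eta_j)\frac{e^{-\lambda_j}\lambda_j^y}{y!}. \tag{1}
$$

The data are $n$ independent draws from $p^*=p_{G^*}(\cdot\,;\Theta^*)$, and stars mark quantities of this true model. Each node is fitted separately, so the parameter space $\Omega_G$ is the product of the node-wise spaces, with $\Theta^*\in\Omega_{G^*}$. Let $\ell_{G,n}$ be the log-likelihood and $\widehat\ell_G$ its supremum over $\Omega_G$.

Fix $c_0>0$. Given $\sigma$, each node $j$ selects a parent set $S\subseteq P_j^\sigma$ that maximizes twice its maximized log-likelihood minus $c_0(2|S|+2)\log n$. The selected sets form the graph $\widehat G_\sigma$, and the sum of the $p$ maxima is the order-based score $\mathrm{OBS}(\sigma)$. The choices at different nodes do not constrain one another, so

$$
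\mathrm{OBS}(\sigma)=Q_n(\widehat G_\sigma)=\max_{G\in\mathcal G_p^\sigma}Q_n(G),
\qquad Q_n(G)=2\widehat\ell_G-2c_0(|G|+p)\log n. \tag{2}
$$

### 3.2 Consistency results

**Single DAG estimation.** The following hypotheses are those of Taskin et al. (2026).

**Assumption 1.** The dimension $p$ does not vary with $n$. In particular, the in-degrees of $G^*$ are bounded.

**Assumption 2** (Likelihood regularity)**.**

(a) For each $G\in\mathcal G_p$, a maximum likelihood estimator exists with probability tending to one, the function $\widetilde\ell_G(\Theta)=\mathbb E_{p^*}\log p_G(X;\Theta)$ attains a finite maximum on $\Omega_G$, and

$$\sup_{\Theta\in\Omega_G}\bigl|n^{-1}\ell_{G,n}(\Theta)-\widetilde\ell_G(\Theta)\bigr|\xrightarrow{p}0 .$$

(b) For each $G\supsetneq G^*$, the model on $G^*$ is a regular submodel of the model on $G$, and the pair satisfies the conditions of Wilks' theorem.

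Wilks' theorem (van der Vaart, 1998, Chapter 16) states that $2(\widehat\ell_G-\widehat\ell_{G^*})$ then converges in distribution to $\chi^2_{2(|G|-|G^*|)}$. We use only that this statistic is $O_p(1)$.

**Assumption 3** (Causal minimality)**.** Each edge $h\to j$ of $G^*$ has $(\alpha^*_{jh},\beta^*_{jh})\ne(0,0)$.

**Theorem 1** (Taskin et al., 2026)**.** Let Assumptions 1–3 hold, and let $\sigma\in\mathcal L(G^*)$. Then, as $n\to\infty$,

1. $\mathbb P\{\mathrm{OBS}(\sigma)>\mathrm{OBS}(\tau)\}\to1$ for every ordering $\tau\notin\mathcal L(G^*)$;
2. $\mathbb P\{\widehat G_\sigma=G^*\}\to1$.

The proof is in Section A1 of the supplementary material. Section A3, which that proof does not use, shows that Assumption 2(a) can be weakened to finite entropy.

**Multiple DAG estimation.** For $K$ datasets on the same variables, with sizes $n_k$ and true DAGs $G^{(k)}$, the joint score is $\mathrm{JOBS}=\sum_{k=1}^K\mathrm{OBS}^{(k)}$.

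**Assumption 4.** The set $\mathcal L=\bigcap_{k=1}^K\mathcal L(G^{(k)})$ is nonempty.

**Corollary 1** (Taskin et al., 2026)**.** Fix $K$. Let each dataset satisfy Assumptions 1–3, let Assumption 4 hold, and take $\sigma\in\mathcal L$. With probability tending to one as $\min_k n_k\to\infty$, we have $\mathrm{JOBS}(\sigma)>\mathrm{JOBS}(\tau)$ for all $\tau\notin\mathcal L$, and $\widehat G^{(k)}_\sigma=G^{(k)}$ for all $k$.

**Remark 1.** The proof gives an explicit test for sinks. Let $\pi_t$ be the true probability that the $j$-th variable equals $t$ and all other variables equal one. Under Assumption 3,

$$3\pi_1\pi_3\le2\pi_2^2,$$

with equality if and only if $j$ is a sink of $G^*$.

## 4 Limitations

**Scope of the theorem.** As in the original result, $p$ is fixed and parent selection is exact. The Wilks conditions in Assumption 2(b) remain a hypothesis for part (2).

**Link functions.** Concavity comes from the log and logit links with affine predictors. It may fail for other links or for nonlinear predictors.

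---

# Supplementary material

## A Proofs

### A1 Proof of Theorem 1

At a positive count $y$, the definition (1) reads

$$
\log\{y!\,f_j(y\mid\cdot)\}=y\,b_j-e^{b_j}-\log(1+e^{a_j}). \tag{A1}
$$

In particular, $f_j$ determines $b_j$ as the slope in $y$, and then determines $a_j$ through the intercept.

**Lemma 1.** Under Assumption 3, if $p^*=p_G(\cdot\,;\Theta)$ for some DAG $G$ and some $\Theta$, then $G^*\subseteq G$.

*Proof.* We use induction on $p$, the case $p=1$ being trivial. Let $j$ be a sink of $G$, and put

$$\varphi(t)=\log\{t!\;p^*(1,\dots,1,t,1,\dots,1)\},\qquad t=1,2,3,$$

with $t$ in position $j$. In the factorization over $G$, only the $j$-th factor involves $t$, so $\varphi$ is affine by (A1).

In the factorization over $G^*$, the $j$-th factor together with $t!$ again gives an affine term. The only other terms involving $t$ come from the children $c$ of $j$, each of which adds

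$$b_c^*-e^{b_c^*}-\log(1+e^{a_c^*}).$$

Here $a_c^*$ and $b_c^*$ are affine in $t$, with slopes $\alpha^*_{cj}$ and $\beta^*_{cj}$ that are not both zero. Since $e^u$ and $\log(1+e^u)$ are strictly convex, each such term is strictly concave in $t$. Any child would therefore force $\varphi(1)+\varphi(3)<2\varphi(2)$. Hence $j$ is also a sink of $G^*$.

Summing over $x_j$ now removes the $j$-th factor from both factorizations. The ZIP networks on $G-j$ and $G^*-j$ thus have the same distribution, and induction gives $G^*-j\subseteq G-j$. Dividing $p^*$ by this common marginal gives $f_j=f_j^*$. Since $f_j^*$ determines $(a_j^*,b_j^*)$, Assumption 3 makes it depend on $x_h$ for every $h\in\mathrm{Pa}_j(G^*)$. Therefore $\mathrm{Pa}_j(G^*)\subseteq\mathrm{Pa}_j(G)$. ∎

*Proof of Theorem 1.* For $G\ne G^*$, consider

$$
D_n=\tfrac12\{Q_n(G^*)-Q_n(G)\}=(\widehat\ell_{G^*}-\widehat\ell_G)+c_0(|G|-|G^*|)\log n .
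$$

If $G\supsetneq G^*$, the first term is $O_p(1)$ by Assumption 2(b), and the second tends to $+\infty$.

Otherwise, let $\widetilde\Theta$ maximize $\widetilde\ell_G$. By Gibbs' inequality, $\Theta^*$ maximizes $\widetilde\ell_{G^*}$. Assumption 2(a) then gives

$$
D_n/n\xrightarrow{p}\widetilde\ell_{G^*}(\Theta^*)-\widetilde\ell_G(\widetilde\Theta)
=\mathrm{KL}\bigl(p^*\,\|\,p_G(\cdot\,;\widetilde\Theta)\bigr),
$$

which is positive by Lemma 1.

There are finitely many DAGs, so $G^*$ is the unique maximizer of $Q_n$ with probability tending to one. On that event both claims follow from (2), because $G^*$ belongs to $\mathcal G_p^\sigma$ and not to $\mathcal G_p^\tau$. ∎

### A2 Proof of Corollary 1

By the preceding proof and a union bound, with probability tending to one every $G^{(k)}$ uniquely maximizes the graph score of its dataset. On that event, (2) shows that $\mathrm{OBS}^{(k)}$ is maximal exactly on $\mathcal L(G^{(k)})$, where the selected graph is $G^{(k)}$. Since $\mathcal L$ is nonempty, the sum of these scores is maximal exactly on $\mathcal L$. ∎

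### A3 A finite-entropy replacement for Assumption 2(a)

Let $H=-\mathbb E_{p^*}\log p^*(X)$. Assumption 2(a) implies $H<\infty$, because $-H$ is the maximum of $\widetilde\ell_{G^*}$. The sink test survives pointwise limits, and this makes finite entropy sufficient. The likelihood argument below is classical; see Kiefer and Wolfowitz (1956) for compactification and Rao (1958) for countable sample spaces.

**Proposition 1.** Let Assumptions 1 and 3 hold, and suppose $H<\infty$. The parameter spaces of Section 3.1 may be unbounded. Then part (1) of Theorem 1 holds. Part (2) holds if, in addition, $\widehat\ell_G-\widehat\ell_{G^*}=o_p(\log n)$ for every $G\supsetneq G^*$.

*Proof.* First, Lemma 1 remains true when $p^*$ is only a pointwise limit of ZIP networks $q_m$ on $G$. Indeed, let $j$ be a sink of $G$. The identity $\varphi(1)+\varphi(3)=2\varphi(2)$ holds for each $q_m$ and passes to the positive limit $p^*$, so $j$ is a sink of $G^*$. By Scheffé's lemma, $q_m\to p^*$ in total variation. The marginals without $j$ therefore converge, and induction gives $G^*-j\subseteq G-j$. The $j$-th factors converge pointwise to $f_j^*$, which can thus depend only on the parents of $j$ in $G$. As before, $\mathrm{Pa}_j(G^*)\subseteq\mathrm{Pa}_j(G)$.

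Now fix $G\not\supseteq G^*$, and let $\widehat p_n$ be the empirical mass function. By the strong law, almost surely $\widehat p_n\to p^*$ pointwise and $n^{-1}\ell_{G^*,n}(\Theta^*)\to-H$. Fix such an outcome, so that $\liminf_n\widehat\ell_{G^*}/n\ge-H$.

Suppose that $\limsup_n\widehat\ell_G/n\ge-H$. Along a subsequence there are then ZIP networks $q_n$ on $G$ with

$$\limsup_n\sum_x\widehat p_n(x)\log\frac1{q_n(x)}\le H .$$

By a diagonal argument we may assume that $q_n\to q$ pointwise, where $\sum_xq(x)\le1$. The summands are nonnegative, so Fatou's lemma gives $\sum_xp^*(x)\log\{1/q(x)\}\le H$. In particular, $q$ is positive. Subtracting the finite number $H$ and using $\log u\ge1-1/u$, we obtain

$$0\ge\sum_xp^*(x)\log\frac{p^*(x)}{q(x)}\ge\sum_x\{p^*(x)-q(x)\}\ge0 .$$

Equality forces $q=p^*$, which contradicts the first paragraph.

Hence $\liminf_n D_n/n>0$ almost surely for every $G\not\supseteq G^*$. No graph in $\mathcal G_p^\tau$ contains $G^*$ when $\tau\notin\mathcal L(G^*)$, so part (1) follows from (2). Under the additional hypothesis, $D_n\xrightarrow{p}+\infty$ also for every $G\supsetneq G^*$, and part (2) follows. ∎
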